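\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{Tr}

\title{A Short Proof of the Guarantees for\\ Spectral Clustering with Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ksam} showed that unnormalized and normalized spectral clustering (SC), run under fairness constraints, find a planted fair clustering in a stochastic block model with demographic groups. We give a short proof of their theorem that handles both algorithms at once. It needs no explicit eigenbasis, no perturbation bound for matrix square roots and no alignment of eigenvectors. Beyond basic linear algebra and Markov's inequality, it uses only the Golden--Thompson inequality. The resulting statement is stronger than the original one. In particular, for normalized SC with $k$ clusters, we save a factor of $k^2$ in the assumption and a factor of $k$ in the error bound.
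\end{abstract}

\section{Introduction}

\citet{chierichetti} call a clustering fair if the demographic makeup of each cluster resembles that of the whole data set. Kleindessner, Samadi, Awasthi and Morgenstern (\citeyear{ksam}; henceforth KSAM) brought this notion to graph data by adding a linear constraint to spectral clustering \citep[SC;][]{luxburg}. Their main theorem concerns random graphs in which the demographic groups attract edges more strongly than the clusters do. It says that the constrained algorithms still label most vertices correctly.

The proof of KSAM first diagonalizes the expected adjacency matrix. It then combines the Davis--Kahan theorem with two results of \citet{lei}, a sharp concentration bound for adjacency matrices and a lemma on $k$-means. Normalized SC takes a second, longer perturbation analysis, which tracks the inverse square root of a random matrix.

This paper offers the following:
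\begin{itemize}[leftmargin=*]
\item We prove the theorem with one argument for both algorithms. The main step tests the eigenvalue equation of each computed vector against the part of that vector that varies within the ground-truth clusters. This directly bounds the $k$-means cost of the ground truth. Normalization adds a single error term, which is controlled by the fact that the Laplacian is at most twice the degree matrix.
\item We do not invoke any of the three results just mentioned. Our concentration bound and our analysis of $k$-means are both proved in full, in a few lines each.
\item We obtain the same guarantee for both algorithms, under weaker assumptions. This confirms the suspicion of KSAM that their condition and their bound for normalized SC are loose in the number of clusters.
\end{itemize}

\noindent\textbf{Notation~~}
We write $[n]=\{1,\ldots,n\}$, $I$ for an identity matrix, $e_i$ for a standard basis vector and $\trace$ for the trace. The Euclidean norm and the operator norm are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semi-definite. All projections are orthogonal.

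\section{Spectral Clustering}

Consider a graph $G$ on $V=[n]$ with adjacency matrix $W$, diagonal degree matrix $D$ and Laplacian
\begin{align}\label{eq_laplacian}
L=D-W=\sum_{i<j}W_{ij}(e_i-e_j)(e_i-e_j)^T.
\end{align}
Since $(x_i-x_j)^2\leq 2x_i^2+2x_j^2$, we have $0\preceq L\preceq 2D$.

SC builds a matrix $H\in\R^{n\times k}$ from eigenvectors and runs $k$-means on its rows. By the \emph{projection of a clustering} we mean the projection $P$ onto the vectors that are constant on every cluster. Thus $P_{ij}=1/|C|$ if $i$ and $j$ lie in the same cluster $C$, and $P_{ij}=0$ otherwise. Passing from $H$ to $PH$ replaces each row by the mean of its cluster, so the $k$-means cost of the clustering is $\|(I-P)H\|_F^2$. If a $(1+M)$-approximation algorithm for $k$-means returns a clustering with projection $\hP$, then
\begin{align}\label{eq_kmeans}
\|(I-\hP)H\|_F^2\leq(1+M)\,\|(I-P)H\|_F^2
\end{align}
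holds for the projection $P$ of every clustering into $k$ clusters.

\section{Imposing Fairness Constraints}\label{sec_fair}

Let $V$ be partitioned into groups $V_1,\ldots,V_h$. KSAM require the columns of $H$ to lie in the subspace
\begin{align*}
\cF=\Big\{x\in\R^n:\ \sum_{i\in V_s}x_i=\frac{|V_s|}{n}\sum_{i\in V}x_i\ \text{ for all }s\in[h]\Big\}.
\end{align*}
(They omit the equation for $s=h$, which follows from the others.) Algorithm~\ref{alg} states their two methods together. The choice $B=I$ gives the unnormalized one (their Algorithm~2), and $B=D$ gives the normalized one (their Algorithm~3).

\begin{algorithm}[ht]
\caption{Fair SC of KSAM, with a positive definite matrix $B$}\label{alg}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item let the columns of $Z$ be an orthonormal basis of $\cF$, and let $Q=(Z^TBZ)^{1/2}$
\item let $w_1,w_2,\ldots$ be an orthonormal eigenbasis of $Q^{-1}Z^TLZQ^{-1}$, with eigenvalues $\mu_1\leq\mu_2\leq\ldots$
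\item set $x_j=ZQ^{-1}w_j$ and run $k$-means on the rows of $H=(x_1,\ldots,x_k)\in\R^{n\times k}$
\end{itemize}
\end{algorithm}

The matrices $Z$ and $Q$ play no role in our analysis. We only use that, by construction, the vectors $x_1,x_2,\ldots$ form a basis of $\cF$ with $x_i^TBx_j=\delta_{ij}$ and $x_i^TLx_j=\mu_j\delta_{ij}$. Expanding in this basis gives
\begin{align}
y^T(L-\mu_jB)x_j&=0&&\text{for all $y\in\cF$ and all $j$},\label{eq_eigen}\\
u^T(L-\mu_kB)u&\geq0&&\text{for all $u\in\cF$ with $x_1^TBu=\ldots=x_{k-1}^TBu=0$}.\label{eq_order}
\end{align}
Replacing $B$ by $B/t$ for some $t>0$ multiplies $H$ by $\sqrt{t}$ and has no effect on \eqref{eq_kmeans}. We are therefore free to rescale $B$.

\section{Analysis on the Stochastic Block Model with Groups}\label{sec_analysis}

The model of KSAM has $h\geq2$ groups $V_1,\ldots,V_h$, a ground-truth clustering $C_1,\ldots,C_k$ and parameters $1\geq a>b>c>d\geq0$. Each pair of distinct vertices is independently joined by an edge of weight one, with the following probability:
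\begin{center}
\begin{tabular}{l|cc}
 & same cluster & different clusters\\\hline
same group & $a$ & $b$\\
different groups & $c$ & $d$
\end{tabular}
\end{center}
A clustering \emph{misclassifies at most $N$ vertices} if its labels can be permuted so as to agree with the ground truth on at least $n-N$ vertices.

\begin{theorem}[One guarantee for both versions of fair SC]\label{thm}
Let $G$ be drawn from this model with $|V_s\cap C_l|=n/(kh)$ for all $s\in[h]$ and $l\in[k]$. Let $r>0$ and $M\geq0$, and suppose that
\begin{align}\label{eq_condition}
\Delta:=(r+2)\cdot\frac{a\,k^2\ln n}{(c-d)^2\,n}\leq\frac{1}{2304}.
\end{align}
Then the following holds with probability at least $1-n^{-r}$. The graph has no isolated vertex, and for both $B=I$ and $B=D$, Algorithm~\ref{alg} with $(1+M)$-approximate $k$-means misclassifies at most
\begin{align}\label{eq_bound}
26000\,(1+M)\,\Delta\, n=26000\,(r+2)(1+M)\cdot\frac{a\,k^2\ln n}{(c-d)^2}
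\end{align}
vertices.
\end{theorem}

Some comments are in order.
\begin{enumerate}[leftmargin=*]
\item Theorem~\ref{thm} contains Theorem~1 of KSAM. Their theorem has the same model, balance assumption and success probability, and it also assumes $a\geq C\ln n/n$. For constants $\widehat C_i,\widetilde C_i$ depending on $C$ and $r$, it gives the following guarantees, in which $\lambda_1-a$ is the expected degree:
\begin{center}
\renewcommand{\arraystretch}{2.3}
\small
\begin{tabular}{l|l|l}
 & condition & misclassified vertices\\\hline
$B=I$ & $\dfrac{ak^3\ln n}{(c-d)^2n}<\dfrac{\widehat C_1}{1+M}$ & $\widetilde C_1(1+M)\dfrac{ak^2\ln n}{(c-d)^2}$\\
$B=D$ & $\max\Big\{\dfrac{ak^4\ln n}{(c-d)^2n},\dfrac{\sqrt{kan\ln n}}{\lambda_1-a}\Big\}<\dfrac{\widehat C_2}{1+M}$ & $\widetilde C_2(1+M)\Big[\dfrac{ak^3\ln n}{(c-d)^2}+\dfrac{an^2\ln n}{(\lambda_1-a)^2}\Big]$
\end{tabular}
\end{center}
Take $\widehat C_i=1/(2304(r+2))$ and $\widetilde C_i=26000(r+2)$. Then each of the two conditions implies \eqref{eq_condition}, and each of the two bounds is at least \eqref{eq_bound}.

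\item For fixed $a,b,c,d,r$ and $M$, the fraction of misclassified vertices vanishes whenever $k=o(\sqrt{n/\ln n})$. The conditions of KSAM restrict $k$ to order $(n/\ln n)^{1/3}$ for $B=I$ and $(n/\ln n)^{1/4}$ for $B=D$.

\item We have not tried to optimize the numerical constants.
\end{enumerate}

Appendix~\ref{app} contains the proof. Its idea is as follows. Split a column $x_j$ of $H$ into its ground-truth cluster means and a remainder $y$. Because the ground truth is fair, $y$ still lies in $\cF$, so it may be inserted into \eqref{eq_eigen}. The quadratic form of the expected Laplacian is large on such remainders, and this forces $y$ to be short. Hence the ground truth has a small $k$-means cost, and by \eqref{eq_kmeans} so does the output. Both of their projections are then close to the projection onto the column space of $H$, and thus close to each other.

\section{Related Work}

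\textbf{Fair spectral clustering~~}
The closest work is that of KSAM, to whom the algorithms, the model and the original theorem are due. We keep their overall order of expectation, concentration, perturbation and rounding, which is also that of \citet{rohe} and \citet{lei} for unconstrained SC. The value of the gap in Lemma~\ref{lem_gap} also appears in their proof. \citet{gupta} extend the guarantees to constraints given by a representation graph, with separate theorems for the two versions of SC. \citet{wang} remove the matrices $Z$ and $Q$ from the normalized algorithm in order to speed it up. We know of no earlier proof of the bound \eqref{eq_bound} for normalized fair SC.

\medskip\noindent\textbf{Proof techniques~~}
Our tools have well-known origins. Lemma~\ref{lem_conc} uses the method of \citet{aw}, applied to matchings instead of single edges. Up to constants it also follows from the matrix Bernstein inequality \citep{oliveira,tropp}. Lemma~\ref{lem_cost} adapts the residual argument behind the $\sin\Theta$ theorem of \citet{dk}. \citet{deng} previously analyzed normalized SC as a generalized eigenvalue problem, for two clusters and without constraints. Comparing clusterings and eigenspaces through their projections goes back at least to \citet{bach}. \citet{meila06,meila12} showed that clusterings of low $k$-means cost are close to one another, and that the distance between projections locally controls the misclassification error. Lemma~\ref{lem_round} is a version of this principle for a ground truth with equal cluster sizes, where a majority count suffices.

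\section{Discussion}

The guarantees for fair SC follow from a bound on the $k$-means cost of the ground truth, and that bound can be read off from the eigenvalue equation. Our proof, like the original one, uses the balance assumption. The experiments of KSAM suggest that normalized fair SC tolerates clusters and groups of very different sizes. The present argument does not explain this, since it relies on all expected degrees being equal.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm}}\label{app}

There are four parts. Part~1 finds a gap in the expected Laplacian $\cL=\Ex L$, and Part~2 shows that $L$ is close to $\cL$. The remaining two parts are deterministic. Part~3 bounds the $k$-means cost of the ground truth, and Part~4 turns this bound into a count of misclassified vertices.

\paragraph{Notation}
Let $P$ be the projection of the ground-truth clustering and let $\cC$ be its $k$-dimensional range. Every group makes up a $1/h$ fraction of every cluster, so $\cC\subseteq\cF$. Put
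\begin{align*}
m=\frac nk,\qquad \gamma=\frac{m(c-d)}{2},\qquad \eps=4\sqrt{(r+2)\,a\,n\ln n}.
\end{align*}
Then $\eps^2/\gamma^2=64\Delta$, and assumption \eqref{eq_condition} says exactly that $\eps\leq\gamma/6$.

\bigskip\noindent\textbf{Part 1: A gap for $\cL$ on $\cF$}

\begin{lemma}\label{lem_gap}
The matrix $\cL$ maps $\cC$ into itself, and there is a number $\theta$ such that
\begin{align*}
u^T\cL u\leq\theta\|u\|^2\quad\text{for }u\in\cC,\qquad\qquad
y^T\cL y\geq(\theta+\gamma)\|y\|^2\quad\text{for }y\in\cF\cap\cC^\perp.
\end{align*}
All vertices have the same expected degree $\bar d$, and $\bar d\geq\gamma$.
\end{lemma}

\begin{proof}
Let $J$ be the all-ones matrix. Let $J_V$, $J_C$ and $J_{VC}$ be the $0/1$ matrices of the equivalence relations ``same group'', ``same cluster'' and ``same group and same cluster''. With $\tau=(a-b)-(c-d)$, we have
\begin{align*}
A:=\Ex W+aI=dJ+(b-d)J_V+(c-d)J_C+\tau J_{VC}.
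\end{align*}
All rows of $A$ have the same sum $\lambda_1$, so $\bar d=\lambda_1-a$ and $\cL=\lambda_1I-A$. For any vertex, at least $m/2$ vertices of its cluster belong to other groups, so $\bar d\geq mc/2\geq\gamma$.

By the definition of $\cF$, we have $J_Vx=Jx/h$ for $x\in\cF$. For $u\in\cC$, we also have $J_Cu=mu$ and $J_{VC}u=\frac mh u$. Therefore
\begin{align*}
Au=\rho u+\Big(d+\frac{b-d}{h}\Big)Ju,\qquad\text{where }\rho=m(c-d)+\frac mh\tau.
\end{align*}
It follows that $Au\in\cC$ and $u^TAu\geq\rho\|u\|^2$.

For $y\in\cF\cap\cC^\perp$, the vectors $J_Cy$, $Jy$ and $J_Vy$ vanish. Since $0\preceq J_{VC}\preceq\frac mhI$, we get $y^TAy\leq\frac mh\max\{\tau,0\}\|y\|^2$. Finally, $\tau>-(c-d)$ and $h\geq2$ give
\begin{align*}
\rho-\frac mh\max\{\tau,0\}=m(c-d)+\frac mh\min\{\tau,0\}\geq\gamma.
\end{align*}
So we may take $\theta=\lambda_1-\rho$.
\end{proof}

\bigskip\noindent\textbf{Part 2: Concentration of $L$}

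\medskip\noindent
We use the Golden--Thompson inequality, which states that $\trace e^{X+Y}\leq\trace(e^Xe^Y)$ for all real symmetric matrices $X,Y$ of the same size \citep[Section~IX.3]{bhatia}.

\begin{lemma}\label{lem_conc}
With probability at least $1-n^{-r}$, we have $\|L-\cL\|\leq\eps$.
\end{lemma}

\begin{proof}
Let $\xi_{ij}=W_{ij}-\Ex W_{ij}$ and let $\Pi_{ij}$ be the projection onto the span of $e_i-e_j$. By \eqref{eq_laplacian}, $L-\cL=\sum_{i<j}2\xi_{ij}\Pi_{ij}$. For $t\in[n]$, let $X_t$ be the sum of the terms with $i+j\equiv t\pmod n$. The matrices $X_1,\ldots,X_n$ are independent. The pairs $\{i,j\}$ occurring in one $X_t$ are disjoint, so their projections $\Pi_{ij}$ have mutually orthogonal ranges.

Let $|\beta|\leq1/2$. Summing over the pairs in $X_t$, and using $\Ex\xi_{ij}^2\leq a$ and $e^z\leq1+z+z^2$ for $|z|\leq1$, we get
\begin{align*}
\Ex e^{\beta X_t}=I+\sum\big(\Ex e^{2\beta\xi_{ij}}-1\big)\Pi_{ij}\preceq(1+4a\beta^2)I\preceq e^{4a\beta^2}I.
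\end{align*}
For $S_t=X_1+\ldots+X_t$ and $S_0=0$, the Golden--Thompson inequality and independence now give
\begin{align*}
\Ex\trace e^{\beta S_t}\leq\trace\big(\Ex e^{\beta S_{t-1}}\cdot\Ex e^{\beta X_t}\big)\leq e^{4a\beta^2}\,\Ex\trace e^{\beta S_{t-1}}.
\end{align*}
Hence $\Ex\trace e^{\beta S_n}\leq ne^{4an\beta^2}$, where $S_n=L-\cL$. Choose $\beta=\eps/(8an)$, which is allowed because $\eps\leq\gamma\leq an$. Since $e^{\beta\|S_n\|}\leq\trace e^{\beta S_n}+\trace e^{-\beta S_n}$, Markov's inequality yields
\[
\Pr\big[\|L-\cL\|>\eps\big]\leq2n\,e^{4an\beta^2-\beta\eps}=2n\,e^{-\eps^2/(16an)}=2n^{-r-1}\leq n^{-r}.\qedhere
\]
\end{proof}

\bigskip\noindent\textbf{Part 3: The $k$-means cost of the ground truth}

\medskip\noindent
From now on, suppose that $\|L-\cL\|\leq\eps$. The matrix $D-\bar dI$ is the diagonal part of $L-\cL$, so
\begin{align}\label{eq_degrees}
\|D-\bar dI\|\leq\eps\leq\bar d/6.
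\end{align}
In particular, no vertex is isolated. By the last remark of Section~\ref{sec_fair}, we may assume that $B=I$ or $B=D/\bar d$. In both cases $\frac56I\preceq B\preceq\frac76I$, and so $H^TBH=I$ implies
\begin{align}\label{eq_gram}
\tfrac67I\preceq H^TH\preceq\tfrac65I.
\end{align}

\begin{lemma}\label{lem_cost}
For every $j\in[k]$, we have $\|(I-P)x_j\|\leq(6\eps/\gamma)\|x_j\|$.
\end{lemma}

\begin{proof}
Write
\begin{align*}
L-\mu_jB=\cL-\mu_jI+E_j,\qquad\text{where }E_j=(L-\cL)-\mu_j(B-I).
\end{align*}
We claim that $\|E_j\|\leq3\eps$. This is clear for $B=I$. For $B=D/\bar d$, it holds because $\|B-I\|\leq\eps/\bar d$ by \eqref{eq_degrees} and $0\leq\mu_j=x_j^TLx_j\leq2x_j^TDx_j=2\bar d$.

Since $\dim\cC=k$, some unit vector $u\in\cC\subseteq\cF$ satisfies the $k-1$ linear conditions in \eqref{eq_order}. By Lemma~\ref{lem_gap},
\begin{align*}
0\leq u^T(\cL-\mu_kI+E_k)u\leq\theta-\mu_k+3\eps.
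\end{align*}
Hence $\mu_j\leq\mu_k\leq\theta+\gamma/2$.

Now let $y=(I-P)x_j$, which lies in $\cF\cap\cC^\perp$ because $\cC\subseteq\cF$. The vector $(\cL-\mu_jI)Px_j$ lies in $\cC$ and is thus orthogonal to $y$. So \eqref{eq_eigen} and Lemma~\ref{lem_gap} give
\begin{align*}
0=y^T(L-\mu_jB)x_j=y^T(\cL-\mu_jI)y+y^TE_jx_j\geq\frac\gamma2\|y\|^2-3\eps\|y\|\|x_j\|,
\end{align*}
and the lemma follows.
\end{proof}

Squaring, summing over $j$ and using \eqref{eq_gram}, we obtain
\begin{align}\label{eq_cost}
\|(I-P)H\|_F^2\leq\frac{36\eps^2}{\gamma^2}\cdot\frac{6k}{5}\leq2765\,k\Delta.
\end{align}

\bigskip\noindent\textbf{Part 4: Counting the misclassified vertices}

\begin{lemma}\label{lem_round}
Let $H\in\R^{n\times k}$ satisfy $H^TH\succeq\sigma I$ for some $\sigma>0$. Let $C'_1,\ldots,C'_k$ be a clustering, possibly with empty clusters, whose projection $\hP$ satisfies \eqref{eq_kmeans}. Then it misclassifies at most $8(1+M)\frac m\sigma\|(I-P)H\|_F^2$ vertices.
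\end{lemma}

\begin{proof}
Let $n_{lj}=|C_l\cap C'_j|$ and $m_j=\max_ln_{lj}\leq m$. Whenever $m_j>m/2$, give $C'_j$ a label $l$ with $n_{lj}=m_j$. No label is used twice, since two disjoint sets cannot each contain more than half of $C_l$. Extend this labeling to a permutation. The number of correctly labeled vertices is at least $\sum_{j:\,m_j>m/2}m_j\geq\sum_j(2m_j-m)$. Moreover,
\begin{align*}
m\trace(P\hP)=\sum_{j:\,C'_j\neq\emptyset}\ \sum_l\frac{n_{lj}^2}{|C'_j|}\leq\sum_jm_j.
\end{align*}
So the number of misclassified vertices is at most
\begin{align}\label{eq_count}
2n-2\sum_jm_j\leq2m\big(k-\trace(P\hP)\big)=2m\,\|(I-\hP)P\|_F^2.
\end{align}

Let $R$ be the projection onto the column space of $H$. Both $P$ and $R$ have rank $k$, so $\|(I-R)P\|_F^2=k-\trace(PR)=\|(I-P)R\|_F^2$. Also $\sigma R\preceq HH^T$, so $\|YR\|_F\leq\|YH\|_F/\sqrt\sigma$ for every $Y\in\R^{n\times n}$. Splitting $P=RP+(I-R)P$, and using \eqref{eq_kmeans} in the last step, we find
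\begin{align*}
\|(I-\hP)P\|_F&\leq\|(I-\hP)R\|_F+\|(I-R)P\|_F\\
&\leq\frac{\|(I-\hP)H\|_F+\|(I-P)H\|_F}{\sqrt\sigma}
\leq2\sqrt{\frac{1+M}{\sigma}}\;\|(I-P)H\|_F.
\end{align*}
Inserting this into \eqref{eq_count} proves the lemma.
\end{proof}

On the event of Lemma~\ref{lem_conc}, we may apply Lemma~\ref{lem_round} with $\sigma=6/7$, by \eqref{eq_gram}. Together with \eqref{eq_cost}, it shows that either algorithm misclassifies at most
\begin{align*}
8(1+M)\cdot\frac{7m}{6}\cdot2765\,k\Delta\leq26000\,(1+M)\,\Delta\,n
\end{align*}
vertices. This proves Theorem~\ref{thm}.\qed

\end{document}
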